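# An entropy law for robust invariance under zero-order holds of unknown length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based rollout control needs a bounded set that remains invariant while an input is held for an unknown time of at most $H$. We bound from both sides the largest $H$ for which any state feedback achieves this, for stabilizable linear plants with full-dimensional bounded disturbances and unconstrained inputs. For a continuous-time plant with one input, the answer is, up to absolute constants,
$$\min\Big\{\frac1\omega,\ \frac1{\lambda_1}\ln\Big(1+\frac{\lambda_1}{\lambda_2+\dots+\lambda_N}\Big)\Big\}.$$
Here $\lambda_1\ge\dots\ge\lambda_N$ are the growth rates of the non-decaying modes and $\omega$ is their highest frequency. For $m$ inputs, our bounds match within a factor $O(m^2)$, whatever the state dimension. The same law holds in discrete time, with a floor of one step, if a non-decaying mode of highest frequency meets a growth condition. Linear feedback attains the law when no non-decaying mode oscillates. Otherwise it can lose an unbounded factor, already for continuous-time plants of order three.

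## I. Introduction

In a networked control system, an actuator commonly holds its input until the next packet arrives. The arrival time is often undecided when the input is computed, because packets may be lost or because a scheduler assigns transmissions online. One input must then serve a whole range of hold times.

Rollout control is a case in point. Wildhagen and Allgöwer [1] make it robust by confining the error between the real and the nominal plant to a $[1,H]$ robust control invariant (RCI) set, which is invariant for every hold of $1$ to $H$ steps. Their guarantees assume that such a set exists with $H$ at least the base period of the network's token bucket. Which plants meet this assumption is left open. The follow-up [2] gives a sufficient matrix inequality for a linear gain, and shows that the difficulty disappears if the actuator can run a predictor.

The same question arises under aperiodic sampling [3] and bounded packet loss [4]. Many methods certify a given gain or search for one, for example by small-gain arguments [5], [6]. When they fail, they do not tell whether another controller could succeed. Other works let the controller know the hold time [7], [8], which is a different problem. Limits in terms of unstable poles are known for data rates [9], for fading channels [10], and for the delay margin of linear time-invariant controllers [11], [12]. We know of no earlier two-sided bound, uniform in the state dimension and valid for all controllers, on the achievable range of unknown hold times.

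Our main contribution is such a bound. First, we construct ellipsoidal invariant sets for all $H$ below a fixed fraction of an explicit spectral time scale. Second, we show that no controller exceeds this scale by more than $O(m^2)$. In discrete time the scale has a floor of one step, and its frequency part needs Assumption 1 below. The result resembles a data-rate theorem, although packets have unlimited precision: with one input, the update rate must be at least of the order of the plant's entropy *without its largest pole*. Third, we show in continuous time that linear error feedback can be worse than nonlinear feedback by an arbitrarily large factor.

Section II states the problem and Section III defines the time scale. Sections IV and V contain the construction and the converse, Section VI gives examples, and Section VII concludes. The proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm and $^*$ for the conjugate transpose. Unless another norm is specified, $\|X\|$ is the spectral norm of a matrix. The Frobenius norm is $\|X\|_F$, and sums of sets are Minkowski sums.

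## II. Setup

Consider either of the plants
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad \dot x=Ax+Bu+w, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $w\in\mathbb W$. Throughout, $(A,B)$ is stabilizable, and $\mathbb W$ is compact and convex with the origin in its interior.

The admissible hold times are $\mathbb T_H=\{1,\dots,H\}$ in discrete time, where $H$ is a positive integer, and $\mathbb T_H=(0,H]$ in continuous time. Holding $u$ for a time $t$ takes $x$ into $A_tx+B_tu+\mathbb W_t$, where $\mathbb W_t$ is the set reachable by the disturbance and
$$A_t=A^t,\quad B_t=\sum_{j=0}^{t-1}A^jB\qquad\text{or}\qquad A_t=e^{At},\quad B_t=\int_0^te^{A\theta}B\,d\theta .$$

**Definition 1.** A nonempty bounded set $\Omega\subset\mathbb R^n$ is an *$H$-tube* if there is a map $\phi:\Omega\to\mathbb R^m$ with
$$A_tx+B_t\phi(x)+\mathbb W_t\subseteq\Omega\qquad\text{for all }x\in\Omega,\ t\in\mathbb T_H. \tag{2}$$
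The tube is *linear* if one can take $\phi(x)=Kx$. We denote by $H^\star$ the supremum of all $H$ admitting a tube, and by $H^\star_{\rm lin}$ the supremum for linear tubes.

In discrete time, (2) with linear $\phi$ is the inclusion required in [1, Lemma 1]. General $\phi$ corresponds to [1, Definition 1]. We impose no state or input constraints, since these can only make existence harder.

*Remark 1.* Controllers with memory are covered. Suppose a causal controller, not knowing the next hold time, keeps the state uniformly bounded from $x(0)=0$ for all disturbances and all hold sequences in $\mathbb T_H$. Then the states reachable at update times form an $H$-tube.

## III. Contraction and the critical time scale

The *exponents* of a plant are its eigenvalues in continuous time. In discrete time they are the logarithms of its nonzero eigenvalues, with imaginary parts in $(-\pi,\pi]$. A mode with exponent $\mu$ is *critical* if $\operatorname{Re}\mu\ge0$. Let $\omega$ be the largest $|\operatorname{Im}\mu|$ of a critical mode, and $\omega=0$ if there is none.

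A *factor* of $(A,B)$ is the complex pair $(\hat A,\hat B)$ induced on $\mathbb C^n/\mathcal V$, where $\mathcal V$ is a proper $A$-invariant subspace. It is *critical* if all its modes are. Critical factors are controllable, by stabilizability.

For a critical factor, let $\lambda_1\ge\dots\ge\lambda_N\ge0$ be the real parts of its exponents, with multiplicity. Put
$$r=\operatorname{rank}\hat B,\qquad \sigma=\lambda_{r+1}+\dots+\lambda_N .$$
Thus $\sigma$ is the entropy that remains after each input has been assigned one of the fastest modes. Let $\tau(\lambda,\sigma)$ solve $\sigma\int_0^\tau e^{\lambda t}dt=1$, that is,
$$\tau(\lambda,\sigma)=\frac1\lambda\ln\Big(1+\frac\lambda\sigma\Big),\qquad \frac1{\lambda+\sigma}\le\tau(\lambda,\sigma)\le\frac1\sigma, \tag{3}$$
with $\tau(0,\sigma)=1/\sigma$ and $\tau(\lambda,0)=\infty$. Minimizing over all critical factors, with $\min\emptyset=\infty$, define
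$$T=\min\tau(\lambda_r,\sigma),\qquad T_{\rm lin}=\min\tau(\lambda_r,\max\{\sigma,\omega\}),\qquad \Theta=\min\{1/\omega,T\}.$$
For $m=1$ the minimum is attained by the factor containing all critical modes, so $\Theta$ is the expression in the abstract.

**Definition 2.** A real or complex pair is *contractive on a set $\mathbb S$* of hold times if there are a norm (over the reals) and $\vartheta<1$ with the following property: for each $x$ there is a $u$ such that $\|A_tx+B_tu\|\le\vartheta\|x\|$ for all $t\in\mathbb S$.

**Lemma 1.** *If an $H$-tube exists, the plant and all its factors are contractive on every finite $\mathbb S\subseteq\mathbb T_H$. If the tube is linear with gain $K$, there is one norm in which $\|A_t+B_tK\|<1$ for all $t\in\mathbb T_H$.*

This is the usual gauge argument of set-theoretic control [13]; see Appendix A.

## IV. Construction of tubes

We call a pair *quadratically contractive* if there are an inner-product norm, $\varepsilon>0$ and a map $\phi$ with $|\phi(x)|\le\text{const}\cdot|x|$ such that
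$$\|A_tx+B_t\phi(x)\|\le e^{-\varepsilon t}\|x\|\qquad\text{for all }x\text{ and all }t\in\mathbb T_H. \tag{4}$$

**Lemma 2.** *Consider a controllable complex pair with one input. Suppose its modes are critical, with real parts $\lambda_1\ge\dots\ge\lambda_N$ and frequencies at most $\omega$. Put $\sigma=\lambda_2+\dots+\lambda_N$. If*
$$\sigma He^{\lambda_1H}<\tfrac1{240}\qquad\text{and}\qquad \omega H<\tfrac1{240},$$
*then the pair is quadratically contractive. If also $\omega He^{\lambda_1H}<1/240$, then $\phi$ can be chosen linear.*

The proof is in Appendix B. It exchanges the largest pole for the integrator contained in the hold. That pole then drops out of the entropy and reappears as an input gain between $1$ and $e^{\lambda_1H}$. A damping feedback tolerates this gain, provided it is switched off whenever its output is about to change substantially. The switching is the only nonlinear element.

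**Theorem 1 (Achievability).** *In continuous and in discrete time, an ellipsoidal $H$-tube with bounded $\phi$ exists whenever $H<\Theta/240$. A linear ellipsoidal $H$-tube exists whenever $H<T_{\rm lin}/240$.*

The proof, in Appendix C, uses Wonham's decomposition into single-input blocks [14]. The input directions are chosen to separate the fastest modes.

*Remark 2.* That proof examines at most $m$ factors, each obtained from a Schur form and a Krylov subspace. Theorems 1 and 2 remain true if $T$ is minimized over these factors only.

## V. Limits on the hold time

The converse rests on an estimate that does not depend on the state dimension.

**Lemma 3.** *Let $A\in\mathbb C^{N\times N}$ and $B\in\mathbb C^{N\times r}$ with $N>r\ge1$. Let $a_1\ge\dots\ge a_N\ge1$ be the moduli of the eigenvalues of $A$, and put $S=\sum_{i>r}\ln a_i$. If the discrete-time pair $(A,B)$ is contractive on $\{1,\dots,2r+1\}$, then*

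*(a) $S\le29\,r$;*

*(b) $S\le5000\,r\,a_r^{-1/2}$ whenever $a_r\ge e^{40}$.*

The proof is in Appendix D. We draw the hold times at random, so that linear-quadratic theory with random parameters [15] replaces the unknown feedback by a linear one. The closed-loop matrices for different hold times are then compressions of the powers of one matrix, which lets us bound its determinant.

In discrete time, the frequency part of the converse needs a hypothesis.

**Assumption 1.** If the plant is discrete-time and $\omega>0$, some exponent satisfies $|\operatorname{Im}\mu|=\omega$ and $\operatorname{Re}\mu\ge\omega^3$.

*Remark 3.* This holds when the mode in question comes from sufficiently fast sampling of a strictly unstable oscillation. It cannot simply be omitted. If $A$ is a planar rotation by an irrational multiple of $\pi$ and $B=I$, then $K=(A-I)(-\tfrac12)$ gives $A_t+B_tK=(I+A^t)/2$. This is a strict contraction for every integer $t\ge1$, so $H^\star=\infty$.

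**Theorem 2 (Converse).** *Suppose an $H$-tube exists.*

*(a) In continuous time $H\le210\,m^2T$. In discrete time $H\le210\,m^2T+2m$.*

*(b) In continuous time $\omega H<2\pi$. In discrete time, under Assumption 1, $\omega H\le5\pi$.*

The proof is in Appendix E. Together, the two theorems give the main result.

**Corollary 1 (Entropy law).** *In continuous time,*
$$\Theta/240\ \le\ H^\star\ \le\ 210\,m^2\,\Theta .$$
*In discrete time, under Assumption 1,*
$$\max\{1,\Theta/480\}\ \le\ H^\star\ \le\ 212\,m^2\max\{1,\Theta\}.$$
*If $\omega=0$, the same bounds hold for $H^\star_{\rm lin}$.*

In the discrete lower bound we have rounded to an integer and used that stabilizability gives a linear $1$-tube.

**Corollary 2.** *Under Assumption 1, $H^\star=\infty$ if and only if $\omega=0$ and the factor consisting of all strictly unstable modes, if there are any, has an input matrix of full row rank. In that case $H^\star_{\rm lin}=\infty$ as well.*

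Indeed, $T=\infty$ means that no critical factor has more than $\operatorname{rank}\hat B$ strictly unstable modes. This implies the rank condition. It also follows from it, because surjectivity of the input matrix passes to factors.

### A. Linear versus nonlinear error feedback

Theorem 1 gives a weaker guarantee for linear gains when an oscillator accompanies a fast pole. A loss really occurs there.

**Theorem 3 (Separation).** *For a controllable continuous-time plant with one input, three states and eigenvalues $\lambda>0$ and $\pm i$, we have $H^\star\ge1/240$ for every $\lambda$. In contrast, $H^\star_{\rm lin}\to0$ as $\lambda\to\infty$.*

The proof is in Appendix F.

### B. Consequences for the token bucket

A token bucket with refill rate $g$ and transmission cost $c$ has base period $M=\lceil c/g\rceil$. Assumption 3 of [1] asks for a linear $[1,H]$ RCI set with $H\ge M$ that fits into the constraints. By Theorem 2(a), a bounded set of this kind requires
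$$\lceil c/g\rceil\le210\,m^2T+2m. \tag{5}$$
This applies regardless of bucket size and prediction horizon, and remains necessary with nonlinear error feedback.

Conversely, let $\lceil c/g\rceil<T_{\rm lin}/240$, and let the closed constraint sets contain the origin in their interiors. Linear tubes scale with $\mathbb W$. Hence Theorem 1 verifies that assumption for all sufficiently small positive multiples of $\mathbb W$.

## VI. Examples

*One unstable pole.* The linearized frictionless cart and pendulum has exponents $\pm\lambda,0,0$. By Corollary 2, it has a linear tube for every $H$.

*Two unstable poles.* Let $\dot x_j=\lambda_j(x_j-u)+w_j$ with $\lambda_1>\lambda_2>0$. Without disturbance, $y=x_2-x_1$ evolves during a hold as
$$y(t)=e^{\lambda_2t}y(0)-(e^{\lambda_1t}-e^{\lambda_2t})d,\qquad d=x_1(0)-u .$$
Apply Lemma 1 with $\mathbb S=\{t,H\}$ at a point of the unit ball that maximizes $y$. Eliminating $d$ from $y(t)\le y(0)$ and $y(H)\ge-y(0)$, and letting $t\to0$, gives
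$$\lambda_2e^{\lambda_1H}-\lambda_1e^{\lambda_2H}\le\lambda_1-\lambda_2 .$$
Hence $H^\star\le\ln(2\lambda_1/\lambda_2)/(\lambda_1-\lambda_2)$. Lemma 2 and the last step of Appendix C give a tube whenever $\lambda_2He^{\lambda_1H}<1/240$. Therefore $H^\star/T\to1$ as $\lambda_2/\lambda_1\to0$.

*Many unstable poles.* Take a continuous-time single-input plant with $n\ge2$ real exponents in $[\lambda,2\lambda]$. Then
$$\frac1{480\,n\lambda}\le H^\star\le\frac{210}{(n-1)\lambda}.$$
For its discretization, (5) forces $M\le2$ once $n$ is large. Yet the plant remains controllable under periodic sampling with any period. The obstruction comes entirely from leaving the hold time open.

Finally, $m$ decoupled copies of this plant have the same $H^\star$, while $T\le1/(m(n-1)\lambda)$. So the factor $m^2$ in Theorem 2 cannot be replaced by $o(m)$.

## VII. Summary and Outlook

We have determined the largest range of unknown hold times that admits a bounded invariant set, within an absolute constant for one input and within $O(m^2)$ for $m$ inputs. In discrete time, the frequency part of this result relies on Assumption 1. The range is set by the highest critical frequency and by the entropy left after each input has absorbed one fast mode.

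The constants are far apart, so the result is a scaling law and does not replace numerical design. The optimal dependence on $m$, between $m$ and $m^2$, remains open. So do a matching law for linear feedback on oscillatory plants and the case of nearly neutral discrete-time oscillations.

## Appendix

### A. Proof of Lemma 1

Each $\mathbb W_t$ contains a ball around the origin, so $\Omega$ has nonempty interior. Thus $\Omega'=\operatorname{conv}(\Omega-\Omega)$ is a bounded, symmetric, convex neighborhood of the origin, and its gauge is a norm.

Taking differences and convex combinations in (2), we find for each $x\in\Omega'$ a $u$ with
$$A_tx+B_tu+\mathbb W_t\subseteq\Omega'\qquad\text{for all }t\in\mathbb T_H .$$
For a linear tube, $u=Kx$. For finite $\mathbb S$ there is $\delta>0$ with $\delta\Omega'\subseteq\mathbb W_t$ for all $t\in\mathbb S$. Hence $\|A_tx+B_tu\|\le1/(1+\delta)$ for these $t$. By homogeneity, any $\vartheta\in(1/(1+\delta),1)$ works.

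On $\mathbb C^n$, use the norm $\max\{\|\operatorname{Re}x\|,\|\operatorname{Im}x\|\}$ and control the two parts separately. On a factor, use the quotient norm and the input belonging to a representative of least norm. ∎

### B. Proof of Lemma 2

We use the Kalman–Yakubovich–Popov lemma over $\mathbb C$ ([16]; see also [17]). Let $(F,b)$ be controllable, let $F$ have no imaginary eigenvalue, and let $Q$ be a Hermitian form. Suppose $Q(x,v)\le0$ whenever $i\xi x=Fx+bv$ with $\xi\in\mathbb R$. Then there is a Hermitian matrix $\Pi$ with
$$Q(x,v)+2\operatorname{Re}\,x^*\Pi(Fx+bv)\le0\qquad\text{for all }(x,v).$$

*Step 1: Reduction.* Write the pair as $(A,b)$, with exponents $\mu_1,\dots,\mu_N$. In discrete time, let $A_c$ be the logarithm of $A$ with these eigenvalues, which is a polynomial in $A$. The matrix $E=\int_0^1e^{A_c\theta}d\theta$ is invertible, and $(A,b)$ is the discretization of the controllable pair $(A_c,E^{-1}b)$. It therefore suffices to treat continuous time. Rescale time so that $H=1$.

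By controllability there is a row $\ell$ with $\ell A=\mu_1\ell$ and $\ell b=1$. Put $F_0=A-\mu_1b\ell$ and $v=u+\mu_1\ell x$. While $u$ is held,
$$\dot x=F_0x+bv,\qquad \dot v=\mu_1v, \tag{6}$$
and $v(0)$ can be chosen freely. The pair $(F_0,b)$ is controllable. Since $\ell F_0=0$ and $F_0=A$ on $\ker\ell$, the eigenvalues of $F_0$ are $0,\mu_2,\dots,\mu_N$.

Multiply $x(t)$ and $v(t)$ by $e^{\varepsilon t}$, keeping their names. This replaces $F_0$ by $F=F_0+\varepsilon I$ and $\mu_1$ by $\mu_1+\varepsilon$. Put
$$s=\sigma+N\varepsilon,\qquad\Gamma=e^{\lambda_1+\varepsilon},\qquad\nu=\omega+3s .$$
Choose $\varepsilon>0$ so small that $s\Gamma\le1/240$, and in the linear case also $\omega\Gamma\le1/240$. Then $\nu\le1/60$, and in the linear case $\nu\Gamma\le1/60$. For (4), it now suffices to find a positive definite Hermitian form $V$ and a choice of $v(0)$ such that $\dot V\le0$ on $[0,1]$.

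The Gramian $\int_0^\infty e^{-Ft}bb^*e^{-F^*t}dt$ is positive definite. Choose coordinates in which it is the identity and $F$ is upper triangular. Then
$$F+F^*=bb^*,\qquad |b|^2=2s .$$
The diagonal entries of $F$ have modulus at most $\omega+s$. Its strictly upper part is that of $bb^*$, whose Frobenius norm is at most $2s$. Hence $\|F\|\le\nu$, and $|b^*e^{F\theta}b|\le3s$ for $|\theta|\le1$.

*Step 2: A Lyapunov function.* Let $y=b^*x$ and
$$q(x)=\int_{-1}^1|b^*Fe^{F\theta}x|^2d\theta,\qquad q_+(x)=\int_0^1|b^*Fe^{F\theta}x|^2d\theta .$$
Suppose $i\xi x=Fx+bv$. Then $|b^*Fx|\le2\nu|y|+2s|v|$. For $|\xi|\le2\nu$ this follows from $b^*Fx=i\xi y-2sv$. For $|\xi|>2\nu$ it follows from $|x|\le|b||v|/\nu$. Moreover,
$$e^{F\theta}x=e^{i\xi\theta}x-\int_0^\theta e^{F(\theta-t)}b\,e^{i\xi t}v\,dt .$$
So $|b^*Fe^{F\theta}x|\le2\nu|y|+3s|v|$ for $|\theta|\le1$, and therefore
$$Q(x,v):=q(x)-16\nu^2|y|^2-36s^2|v|^2\le0 .$$

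Take $\Pi$ from the cited lemma and put $V(x)=|x|^2+\Lambda x^*\Pi x$. We use $\Lambda=72$ in general and $\Lambda=72\Gamma$ in the linear case. In both cases $16\Lambda\nu^2\le1$ and $36\Lambda s^2\le1/(16\Gamma)$. Thus, for any input $v$,
$$\dot V\le2|y|^2+2\operatorname{Re}(\bar yv)+\frac{|v|^2}{16\Gamma}-\Lambda q(x). \tag{7}$$

To see that $V$ is positive definite, apply $v=-2y$. Then $\frac d{dt}|x|^2=-3|y|^2$ and $\dot V\le-|y|^2$. The pair $(F,b^*)$ is observable because $F^*=-F+bb^*$. Hence $x(t)\to0$, and $V(x(0))\ge\int_0^\infty|y|^2dt>0$ for $x(0)\ne0$.

*Step 3: The feedback.* Write $x_0=x(0)$, $y_0=y(0)$, $\Delta=|y(t)-y_0|$ and $\gamma=e^{(\lambda_1+\varepsilon)t}\in[1,\Gamma]$. If $v(0)=-4y_0$, then (7) and $8\cos\omega\ge7.9$ give
$$\dot V\le2(|y_0|+\Delta)^2+8\gamma|y_0|\Delta-6.9\gamma|y_0|^2-\Lambda q(x(t)). \tag{8}$$
Also $3s\int_0^1|v|\,dt\le|y_0|/20$. Variation of constants, forward from $0$ and backward from $t$, therefore yields
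$$\Delta\le\sqrt{q_+(x_0)}+|y_0|/20,\qquad \Delta\le\sqrt{q(x(t))}+|y_0|/20. \tag{9}$$

In the general case, choose
$$v(0)=\begin{cases}-4y_0&\text{if }q_+(x_0)\le|y_0|^2/25,\\ 0&\text{otherwise.}\end{cases}$$
In the first branch, $\Delta\le|y_0|/4$, so (8) gives $\dot V\le(3.125-4.9\gamma)|y_0|^2\le0$. In the second branch the motion is free, and $q(x(t))\ge q_+(x_0)$ for $t\in[0,1]$. Then $|y(t)|\le|y_0|+\sqrt{q_+(x_0)}\le6\sqrt{q(x(t))}$, so (7) gives $\dot V\le0$.

In the linear case, always choose $v(0)=-4y_0$. With $q=q(x(t))$, the second bound in (9) gives
$$2(|y_0|+\Delta)^2\le4.41|y_0|^2+4q,\qquad 8|y_0|\Delta\le1.4|y_0|^2+16q .$$
Hence $\dot V\le(4.41-5.5\gamma)|y_0|^2+(4+16\gamma-72\Gamma)q\le0$.

In both cases $\phi(x_0)=v(0)-\mu_1\ell x_0$ has the required properties. ∎

### C. Proof of Theorem 1

*Cascades.* Consider a block triangular pair in which $x_2$ is driven by $u_2$ alone, and $x_1$ is driven by $u_1$, $x_2$ and $u_2$. Suppose both diagonal pairs satisfy (4), with a common $\varepsilon$. Under the two feedbacks,
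$$\|x_2(t)\|\le e^{-\varepsilon t}\|x_2\|,\qquad\|x_1(t)\|\le e^{-\varepsilon t}\|x_1\|+Ct\|x_2\|$$
for some $C$ and all $t\in\mathbb T_H$. Young's inequality gives
$$\|x_1(t)\|^2\le e^{-\varepsilon t}\|x_1\|^2+C^2(H+1/\varepsilon)\,t\,\|x_2\|^2 .$$
The ratio $(e^{-\varepsilon t}-e^{-2\varepsilon t})/t$ has a positive lower bound on $(0,H]$. So for large $\Lambda$, the norm $(\|x_1\|^2+\Lambda\|x_2\|^2)^{1/2}$ satisfies (4) with $\varepsilon/2$. Linearity of the feedback is preserved.

*Critical factors.* We show by induction on the dimension that every critical factor is quadratically contractive. By Jensen's inequality, $\tau e^{\lambda\tau/2}\le\int_0^\tau e^{\lambda t}dt$. Hence $H<\tau(\lambda_r,\sigma)/240$ implies $\sigma He^{\lambda_rH}<1/240$. In the linear case the same holds with $\max\{\sigma,\omega\}$ in place of $\sigma$.

A Schur form provides an $\hat A$-invariant subspace $\mathcal V$ of dimension $N-r+1$ whose exponents have real parts $\lambda_r,\dots,\lambda_N$. The range of $\hat B$ has dimension $r$, so it contains a nonzero vector $b\in\mathcal V$. Let $\mathcal R\subseteq\mathcal V$ be the subspace reachable from $b$.

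The largest real part on $\mathcal R$ is at most $\lambda_r$, and the others sum to at most $\sigma$. So Lemma 2 applies to $(\hat A|_{\mathcal R},b)$. The quotient by $\mathcal R$ is either trivial or a critical factor of smaller dimension and smaller input rank. The cascade argument completes the induction. One more cascade adds the stable invariant subspace, which needs no input.

*The real tube.* We now have (4) on $\mathbb C^n$. On $\mathbb R^n$, the norm $\min_{y\in\mathbb R^n}\|x+iy\|$ comes from an inner product, and the minimizer $y=Yx$ is linear. In this norm the real feedback $\operatorname{Re}\phi(x+iYx)$ satisfies (4). Finally, $\mathbb W_t$ has radius $O(t)$ on $\mathbb T_H$, so every sufficiently large centered ball is an $H$-tube. ∎

### D. Proof of Lemma 3

We need a determinant inequality. If $X,Y\in\mathbb C^{N\times N}$ satisfy $\operatorname{rank}(X-Y)\le j$ and $\|X\|\le\Gamma$ with $\Gamma\ge1$, then
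$$2\ln|\det X|\le\|Y\|_F^2-N+j(1+2\ln\Gamma). \tag{10}$$
To prove it, assume without loss that $j\le N$. Bound the $j$ largest singular values of $X$ by $\Gamma$. For the others, use $s_{i+j}(X)\le s_i(Y)$ and $2\ln s\le s^2-1$.

Steps 1 and 2 apply to any pair with $r$ input columns, of any dimension $N$, that is contractive on $\{1,\dots,L\}$ with $L=2r+1$.

*Step 1: A linear feedback.* Fix $\varepsilon\in(0,1/4]$ and put $\eta=\varepsilon^{-1/2}$. Define probabilities $p_k=(1-\varepsilon)\varepsilon^{k-1}$ for $k<L$ and $p_L=\varepsilon^{L-1}$. Starting from $P_0=0$, define Hermitian matrices by
$$x^*P_{j+1}x=|x|^2+\min_u\sum_{k=1}^Lp_k(A_kx+B_ku)^*P_j(A_kx+B_ku).$$
This sequence is nondecreasing. Scale the norm of Definition 2 so that $|x|\le\|x\|$. Induction then gives $x^*P_jx\le\|x\|^2/(1-\vartheta^2)$.

Hence $P_j\to P\ge I$. The limit solves the same equation, because for each $\delta>0$ we eventually have $(1-\delta)P\le P_j\le P$. Let $u=Kx$ be a linear minimizer for $P$, put $\Phi_k=A_k+B_kK$, and choose coordinates with $P=I$. Then $\sum_kp_k\Phi_k^*\Phi_k\le I$. Consequently,
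$$\|\Phi_k\|\le\eta^k\ \ (k\le L),\qquad\|\Phi_1\|\le\tfrac32,\qquad\sum_{k=1}^Lp_k\big(\|\Phi_k\|_F^2-N\big)\le0. \tag{11}$$

In the coordinates $(x,u-Kx)$, the hold dynamics $\begin{bmatrix}A&B\\0&I_r\end{bmatrix}$ become
$$Z=\begin{bmatrix}F&G\\J&D\end{bmatrix},\qquad F=\Phi_1,\quad D\in\mathbb C^{r\times r}.$$
The spectrum of $Z$ consists of that of $A$ and $r$ ones. The upper left block of $Z^k$ is $\Phi_k$.

Put $\Xi_1=F$ and $\Xi_k=GD^{k-2}J$ for $k\ge2$. Eliminating the second coordinate gives $\Phi_k=\sum_{j=1}^k\Xi_j\Phi_{k-j}$ with $\Phi_0=I$. By (11) and induction,
$$\|\Xi_k\|\le2^{k-1}\eta^k\qquad(k\le L). \tag{12}$$

*Step 2: A good circle.* Let $\Psi(z)=G(zI-D)^{-1}J$.

**Claim.** *For every $R\ge6\eta$ there is $\rho\in[R,150R]$ with the following properties. Neither $Z$ nor $D$ has an eigenvalue on the circle $|z|=\rho$, both have equally many eigenvalues outside it, and*
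$$\|\Psi(z)\|\le6\eta^2/\rho\qquad\text{for }|z|=\rho. \tag{13}$$

Let $\chi(z)=\prod_i(z-d_i)=\sum_{j=0}^rc_jz^{r-j}$ be the characteristic polynomial of $D$, and put
$$\kappa(\rho)=\prod_{i=1}^r\frac{\rho+|d_i|}{\big|\rho-|d_i|\big|}\ge1 .$$
Each nonzero $d_i$ contributes $\pi^2/2$ to $\int_0^\infty\ln\kappa(\rho)\,d\rho/\rho$. Since $\pi^2/2<\ln150$, some $\rho\in[R,150R]$ has $\kappa(\rho)\le e^r$.

By the Cayley–Hamilton theorem,
$$(zI-D)^{-1}=\sum_{k=0}^{r-1}\alpha_k(z)D^k,\qquad\alpha_k(z)=\frac{z^{-k-1}}{\chi(z)}\sum_{j=0}^{r-1-k}c_jz^{r-j}.$$
On the circle, $|\alpha_k(z)|\le\kappa(\rho)\rho^{-k-1}$. Insert this expansion into the last term of
$$(zI-D)^{-1}=\sum_{k=0}^{r-1}z^{-k-1}D^k+z^{-r}D^r(zI-D)^{-1}.$$
This gives
$$\Psi(z)=\sum_{k=0}^{r-1}\Big(z^{-k-1}\Xi_{k+2}+z^{-r}\alpha_k(z)\,\Xi_{k+r+2}\Big).$$
All indices are at most $L$. By (12) and $2\eta/\rho\le1/3$,
$$\|\Psi(z)\|\le\frac{2\eta^2}\rho\big(1+(e/3)^r\big)\sum_{k\ge0}3^{-k}\le\frac{6\eta^2}\rho .$$

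Finally, $\det(zI-Z)=\chi(z)\det(zI-F-\Psi(z))$. On the circle, $\|F+\Psi(z)\|\le2\eta<\rho$. The last determinant therefore does not vanish there and has winding number $N$. The argument principle proves the claim.

*Step 3: Proof of (a).* Take $\varepsilon=1/4$ and $R=12$. As $D$ has only $r$ eigenvalues, the claim gives $a_{r+1}<1800$.

Pass to a factor whose eigenvalue moduli are $a_{r+1},\dots,a_N$, keeping all $r$ input columns. It is contractive in the quotient norm. Repeat Steps 1 and 2 for this factor with $\varepsilon=1/4$ and $R=1800$. The new matrix $Z$ satisfies $\ln|\det Z|=S$ and has no eigenvalue outside the circle, whose radius is $\rho\le270000$. By the claim, neither has $D$.

Cauchy's formula and (13) now give $\|GD^kJ\|\le24\rho^k$ for all $k\ge0$. For small $\delta>0$, the positive definite matrix
$$X=\sum_{k\ge0}(2\rho)^{-2k}D^k(JJ^*+\delta I)(D^*)^k$$
satisfies
$$JJ^*\le X,\qquad DXD^*\le(2\rho)^2X,\qquad\|GXG^*\|\le768+O(\delta)\le28^2 .$$
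Transform the second coordinate by $X^{-1/2}$, which leaves every $\Phi_k$ unchanged. Then $\|J\|\le1$, $\|D\|\le2\rho$ and $\|G\|\le28$, so $\|Z\|\le10^6$.

By (11) for this factor, some $k\in\{1,\dots,L\}$ has $\|\Phi_k\|_F^2\le N-r$. The matrices $Z^k$ and $\operatorname{diag}(\Phi_k,I_r)$ have size $N$ and differ by rank at most $2r$. Hence (10) gives $2kS\le2r(1+2k\ln10^6)$, and so $S\le29r$.

*Step 4: Proof of (b).* Return to the original pair. Take $\varepsilon=a_r^{-1/2}\le e^{-20}$ and $R=a_r/200\ge6\eta$. Then $\rho<a_r$, so $Z$ has at least $r$ eigenvalues outside the circle. By the claim, all eigenvalues of $D$ lie outside it. Therefore
$$\Psi(z)=\sum_{k\ge0}\Psi_kz^k,\qquad\Psi_k=-GD^{-k-1}J,\qquad\|\Psi_k\|\le6\eta^2\rho^{-k-1}.$$

The continuous map $E\mapsto\sum_k\Psi_k(F+E)^k$ sends the ball $\|E\|\le1/2$ into the ball of radius $12\eta^2/\rho\le2400\varepsilon<1/2$. By Brouwer's theorem it has a fixed point $E$. Put
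$$Y=F+E,\qquad X=-\sum_{k\ge0}D^{-k-1}JY^k .$$
The series converges, since $\|Y\|\le2$ and $D^{-1}$ has spectral radius below $1/\rho$. We have $E=GX$ and $J+DX=XY$, that is,
$$Z\begin{bmatrix}I\\X\end{bmatrix}=\begin{bmatrix}I\\X\end{bmatrix}Y. \tag{14}$$

Thus the eigenvalues of $Y$ are $N$ of those of $Z$. The $N$ smallest moduli in the spectrum of $Z$ have product $e^S$, so $\ln|\det Y|\ge S\ge0$. Iterating (14) also shows that $\operatorname{rank}(Y^k-\Phi_k)\le r$. Applying (10) to $Y^k$ and $\Phi_k$ gives
$$N-\|\Phi_k\|_F^2\le r(1+2k\ln2)\le2kr\qquad(2\le k\le L).$$
Inserting this into (11), we obtain
$$\|F\|_F^2-N\le\frac{2r}{1-\varepsilon}\sum_{k\ge2}k\varepsilon^{k-1}\le5r\varepsilon .$$
Since $\operatorname{rank}E\le r$, $\|F\|\le3/2$ and $\|E\|\le2400\varepsilon$, it follows that
$$2S\le\|Y\|_F^2-N\le\|F\|_F^2-N+4r\|E\|\le9605\,r\varepsilon .$$
This proves (b). ∎

### E. Proof of Theorem 2

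*(a)* Take a critical factor with $\sigma>0$, and write $\lambda=\lambda_r$ and $\tau=\tau(\lambda,\sigma)$. Replace $\hat B$ by $r$ columns with the same range. Put $h=H/(2r+1)$, rounded down in discrete time. We show that $h\le69r\tau$, and may assume $h>0$.

By Lemma 1, the discrete-time pair $(\hat A_h,\hat B_h)$ is contractive on $\{1,\dots,2r+1\}$. Lemma 3 applies with $S=\sigma h$ and $a_r=e^{\lambda h}$.

If $\lambda h\le40r$, part (a) gives $(\lambda+\sigma)h\le69r$, and (3) yields $h\le69r\tau$. If $\lambda h>40r$, part (b) gives
$$\sigma\int_0^{h/4}e^{\lambda t}dt\le\sigma he^{\lambda h/4}\le5000\,re^{-10r}<1,$$
so $h<4\tau$.

Hence $H\le69r(2r+1)\tau\le210m^2\tau$ in continuous time. Rounding adds at most $2r\le2m$ in discrete time. Minimizing over factors proves (a).

*(b)* Let $\omega>0$, and take a one-dimensional factor with critical exponent $\mu=\lambda+i\omega$. In discrete time, choose it as in Assumption 1. During a hold, its state is $y(t)=y+(e^{\mu t}-1)z$ for some $z\in\mathbb C$. If $1$ were a convex combination of finitely many $e^{\mu t}$ with $t\in\mathbb T_H$, then $y$ would be the same combination of the $y(t)$. This contradicts Lemma 1. Thus
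$$1\notin\operatorname{conv}\{e^{\mu t}:t\in\mathbb T_H\}. \tag{15}$$

In continuous time, $e^{\mu\pi/\omega}<0$ and $e^{2\mu\pi/\omega}\ge1$. So (15) forces $\omega H<2\pi$.

In discrete time, strict separation in (15) gives an angle $\psi$ such that $f_k=\cos(\psi+k\omega)$ satisfies
$$e^{\lambda k}f_k<f_0\le1\qquad(1\le k\le H). \tag{16}$$

Suppose first that $\omega\le\pi/2$, and let $j=\lceil2\pi/\omega\rceil$. Some $k\in\{j,\dots,2j-1\}$ has $f_k\ge\cos(\omega/2)\ge e^{-\omega^2}$. For this $k$, Assumption 1 gives $\lambda k\ge2\pi\omega^2$, so $e^{\lambda k}f_k>1$. Hence $H<2j-1$, and $\omega H\le5\pi$.

Now suppose $\omega>\pi/2$ and $H\ge4$. We have $f_{k+2}+2|\cos\omega|f_{k+1}+f_k=0$. So one of $f_1,f_2,f_3$ is nonnegative, and (16) gives $f_0>0$. The recurrence then yields $\min\{f_1,f_2\}\le-f_0/3$, and in turn $f_k\ge f_0/9$ for some $k\in\{2,3,4\}$. As $e^\lambda\ge e^{\omega^3}>9$, this contradicts (16). Hence $H\le3$ and $\omega H\le3\pi$. ∎

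### F. Proof of Theorem 3

Here $T=\infty$ and $\omega=1$, so Theorem 1 gives $H^\star\ge1/240$.

Fix $H\in(0,1]$, and suppose linear $H$-tubes exist along a sequence $\lambda\to\infty$. Use (6) with $\mu_1=\lambda$, write $F=F_0$, and put $\tilde b=(\lambda I-F)^{-1}b$. The pair $(F,\tilde b)$ is controllable. So there are coordinates $x=(\xi,\zeta)\in\mathbb R\times\mathbb C$ with
$$Fx=(0,i\zeta),\qquad\tilde b=(1,1),\qquad|b|=O(\lambda).$$
A linear feedback has the form $v(0)=kx$ with a real linear functional $k$. Its hold maps are
$$\Phi_t=e^{Ft}+(e^{\lambda t}I-e^{Ft})\tilde bk .$$
By Lemma 1, all $\Phi_t$ with $t\in(0,H]$ are strict contractions in one norm. The flow $e^{(F+bk)\theta}=\lim_{j\to\infty}\Phi_{\theta/j}^j$ is nonexpansive in that norm.

Since $\Phi_H$ is Schur stable, its characteristic polynomial has bounded coefficients. The pair $(e^{FH},(I-e^{-\lambda H}e^{FH})\tilde b)$ converges to the controllable pair $(e^{FH},\tilde b)$. Ackermann's formula therefore shows that $|k|=O(e^{-\lambda H})$.

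Given $x$ with $\zeta\ne0$, put $\psi=\arg\zeta$, $d(\theta)=ke^{F\theta}x$ and $\delta=\max_\theta|d(\theta)|$. The function $d$ is a real trigonometric polynomial of degree at most one. There is $c_H>0$, depending only on $H$, such that
$$d(\theta)\cos(\psi+\theta+h)\ge c_H\delta\qquad\text{for some }\theta\in[0,2\pi],\ h\in\{H/2,H\}. \tag{17}$$
Otherwise, by compactness, some nonzero polynomial of this kind would make all these products nonpositive. It would then vanish on an interval where the two cosines have opposite signs, which is impossible.

Follow the flow for the time $\theta$ from (17). Since $|k||b|\to0$, variation of constants gives
$$x(\theta)=e^{F\theta}x+O(\lambda\delta),\qquad kx(\theta)=d(\theta)+o(1)\delta,$$
uniformly in $x$. Now apply $\Phi_h$. The oscillator state becomes
$$\zeta^+=e^{i(\theta+h)}\zeta+e^{\lambda h}\big(d(\theta)+o(1)\delta\big)+O(\lambda\delta).$$
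Projecting onto the direction $e^{i(\psi+\theta+h)}$ and using (17), we obtain
$$|\zeta^+|\ge|\zeta|+\delta\big(e^{\lambda h}(c_H-o(1))-O(\lambda)\big)\ge|\zeta|$$
for all large $\lambda$.

Repeating this round keeps $|\zeta|$ from decreasing. But each round shrinks the norm of $x$ by at least the factor $\max\{\|\Phi_{H/2}\|,\|\Phi_H\|\}<1$, a contradiction. As $H\in(0,1]$ was arbitrary, $H^\star_{\rm lin}\to0$. ∎
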